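\documentclass[11pt,letterpaper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\addtokomafont{disposition}{\normalfont\scshape}
\setkomafont{section}{\large}
\setkomafont{subsection}{\normalsize}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
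\newcommand{\sq}[1]{[\![#1]\!]}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\LARGE Time reversal and Meyer's inequalities\\ for non-reversible diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small\noindent\textsc{Abstract.}
We show that the time-marginals of a diffusion $\mathrm{d}X=b(X)\dd t+\mathrm{d}W$ in $\R^n$ satisfy P.A.~Meyer's divergence inequality in $L^r$, $1<r<\infty$. The constants depend only on $r$, the elapsed time and the Lipschitz constant of $b$. The proof rests on a control problem in which the terminal value of the Brownian motion is known in advance. When the drift is also strictly dissipative, whether or not it is a gradient, we establish a sector condition with optimal constant, and Meyer's equivalences of norms of orders one and two in $L^r$ of the invariant measure. These bounds are again independent of the dimension. For any smooth drift with bounded derivatives that admits an invariant probability measure, the equivalences hold in $L^2$ if and only if the sector condition does.

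\bigskip\noindent\textit{MSC 2020 subject classifications:} Primary 60H07, 60J60; secondary 35Q84, 47D07, 93E20
\end{abstract}

\section{Introduction}

Reversing time in a diffusion brings into its drift the score $\nabla\log p$ of the time-marginals. Karatzas and Tschiderer \cite{KT20} showed that for Langevin--Smoluchowski diffusions, whose drift is a gradient, an optimal control restores the original dynamics. We ask here how large the effect of time reversal is, for a drift that need not be a gradient. The score has length of order $\sqrt{n/t}$ already for Brownian motion in $\R^n$. But it enters the dynamics of an observable $f(X(t))$ through the combination $\Delta f+\langle\nabla\log p,\nabla f\rangle$, which is a divergence with respect to the current law, and in which much cancellation can occur.

For Gaussian measure this cancellation is expressed by the inequalities of Meyer \cite{Mey84}, on which Malliavin calculus is built; see \cite[Section 1.5]{Nua06}. The divergence is bounded from $W^{1,r}$ to $L^r$, and the Sobolev norms are equivalent to those defined by the Ornstein--Uhlenbeck generator, uniformly in the dimension. Bakry \cite{Bak87} extended the theory to reversible diffusions with curvature bounded from below. Non-reversible diffusions with \emph{linear} drift are treated in \cite{Lun97,CG01,MPRS02,MN09}. In all these cases the invariant measure and the reversed dynamics are explicit, and duality can be used to pass from one half of the equivalence to the other.

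For a nonlinear drift that is not a gradient, the invariant measure is in general unknown. Moreover, the Lipschitz constant of the drift gives no bound on the Hessian of its logarithmic density, from either side; see Remark~\ref{rem.nohess}. We prove that Meyer's inequalities hold nevertheless. The divergence inequality requires only a Lipschitz bound, and holds out of equilibrium as well. The equivalence of norms requires an additional condition, for which strict dissipativity is sufficient.

To our knowledge the divergence inequality is new even for Langevin--Smoluchowski flows with bounded Hessian. For \emph{constant} vector fields it is an integrability property of the score, of the kind studied in \cite{Foe86,Wan14,DaP15}. Pointwise bounds on logarithmic Hessians, which involve four derivatives of the potential, are given in \cite{GLMRS}. The optimal dependence on $r\geqslant2$ in the Gaussian case was found recently in \cite{CCLZ26}; we do not optimize this dependence. For the sector condition and its uses we refer to \cite{MR92,KLO12}.

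\subsection{Preview}

Section~\ref{sec.set} describes the setting. The drift $b$ is smooth with bounded derivatives, but the estimates involve only first derivatives, chiefly through the Lipschitz constant $\beta$. Section~\ref{sec.rev} relates time reversal to the divergence. Section~\ref{sec.con} develops our first main result, Theorem~\ref{thm.div}: for every initial distribution, the law $P(t)$ of $X(t)$ and its density $p(t,\cdot)$ satisfy
\begin{equation}
\big\|\dv g+\langle\nabla\log p(t,\cdot),g\rangle\big\|_{L^r(P(t))}\leqslant C_r\Big(\|\nabla g\|_{L^r(P(t))}+\sqrt{t^{-1}+\beta}\;\|g\|_{L^r(P(t))}\Big).
\end{equation}
Here $1<r<\infty$, and $C_r$ depends on $r$ alone. As a consequence, the weighted energy of the backward drift of an observable is controlled by that of its forward drift and by its terminal gradient, uniformly in $n$.

Section~\ref{sec.cur} turns to the generator $\LL$ in the steady state $\Q$. Suppose that the symmetric part of $\nabla b$ is at most $-\lambda I$ with $\lambda>0$, and that its antisymmetric part has norm at most $\omega$. Theorem~\ref{thm.sec} shows that the numerical range of $-\LL$ in $L^2(\Q)$ lies in the sector $|\mathrm{Im}\,z|\leqslant(\omega/\lambda)\,\mathrm{Re}\,z$. This yields analyticity of the transition semigroup for a class of dissipative, non-gradient stochastic evolution equations. Under the same hypotheses, Theorem~\ref{thm.mey} in Section~\ref{sec.mey} gives Meyer's equivalences
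\begin{equation}
C_r^{-1}\|f\|_{k,r}\leqslant\big\|(\beta-\LL)^{k/2}f\big\|_{L^r(\Q)}\leqslant C_r\Big(1+\frac{\omega}{\lambda}\Big)\|f\|_{k,r},\qquad k=1,2,
\end{equation}
for the Sobolev norms \eqref{norms}. The left-hand inequality needs no dissipativity; its proof adapts known methods and is placed in Appendix~\ref{app}. For $r=2$, the right-hand inequality holds with some constant exactly when the sector condition does. Drifts that are merely Lipschitz are treated by approximation in Subsection~\ref{sub.lip}.

\section{The setting}\label{sec.set}

We consider the diffusion
\begin{equation}\label{sde}
\mathrm{d}X(t)=b\big(X(t)\big)\dd t+\mathrm{d}W(t)
\end{equation}
in $\R^n$, with generator $\LL f=\frac12\Delta f+\langle b,\nabla f\rangle$ and arbitrary initial distribution $P(0)$. The Jacobian of a vector-valued function $g$ is $(\nabla g)_{ik}=\partial_kg_i$. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, and $\|\cdot\|_{\op}$ for the operator norm. All $L^r$-norms $\|\cdot\|_r$ are formed with $|\cdot|$. Throughout, $1<r<\infty$ and $r'=r/(r-1)$. Constants $C_r$ depend only on $r$, constants $C$ are universal, and both may change from line to line.

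\emph{Unless stated otherwise, the drift is regular: it is of class $C^\infty$, and each of its derivatives of order at least one is bounded.} We fix $\beta>0$ with
\begin{equation}
\|\nabla b(x)\|_{\op}\leqslant\beta,\qquad x\in\R^n.
\end{equation}
For $t>0$, the law $P(t)$ of $X(t)$ has a smooth and strictly positive density $p(t,\cdot)$.

\subsection{The flow and its semigroup}

We realize \eqref{sde} on the product of $\R^n$ with Wiener space, under $\PP=P(0)\otimes\mathbb{W}$. Thus $X(t)=X(t,x)$ is a function of the starting point $x$ and of the Brownian path. The filtration $(\FF(t))$ is generated by $X(0)$ and $W$, and $\E_{\mathbb W}$ denotes integration over the Brownian path alone.

For every path, $x\mapsto X(t,x)$ is a smooth diffeomorphism. Put $B(t):=\nabla b(X(t))$, and let $J(s,t)$, $s\leqslant t$, be the derivative flow. It satisfies $J(s,s)=I$, $\nabla_xX(t,x)=J(0,t)$ and
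\begin{equation}\label{flow}
\partial_tJ(s,t)=B(t)J(s,t),\qquad\partial_sJ(s,t)=-J(s,t)B(s),\qquad\|J(s,t)-I\|_{\op}\leqslant \mathrm{e}^{\beta(t-s)}-1.
\end{equation}
On bounded time intervals, the higher derivatives of the flow are bounded by deterministic constants. Also $|X(t,x)|\geqslant\mathrm{e}^{-\beta t}|x|-|X(t,0)|$, and $X(t,0)$ has Gaussian tails. Hence the semigroups
\begin{equation}\label{semi}
S_tf(x):=\E_{\mathbb W}\big[f(X(t,x))\big],\qquad\vec S_tg(x):=\E_{\mathbb W}\big[J(0,t)^\top g(X(t,x))\big],
\end{equation}
on functions and on vector fields, preserve the Schwartz class $\mathscr S$, with bounds locally uniform in $t$. By It\^o's formula, their generators on $\mathscr S$ are $\LL$ and $\vec\LL g:=\LL g+(\nabla b)^\top g$.

\subsection{A martingale inequality}

Let $M$ be a continuous local martingale in a separable Hilbert space, with $M(0)=0$ and scalar quadratic variation $\langle M\rangle$. The Burkholder--Davis--Gundy (BDG) inequalities state that $\sup|M|$ and $\langle M\rangle^{1/2}$ have comparable $L^r$-norms, with constants depending only on $r$; see \cite{KS91}. If $M$ is defined on $[0,T)$ and takes values in a Euclidean space, they imply
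\begin{equation}\label{bdg}
\Big\|\Big(\int_0^T(T-s)^j|M(s)|^2\dd s\Big)^{1/2}\Big\|_r\leqslant C_r\Big\|\Big(\int_0^T(T-u)^{j+1}\dd\langle M\rangle(u)\Big)^{1/2}\Big\|_r,\qquad j=0,1.
\end{equation}
Indeed, $\theta\mapsto M(\cdot\wedge\theta)$ is a local martingale with values in $L^2((T-s)^j\mathrm{d}s)$, whose quadratic variation is $(j+1)^{-1}\int_0^\theta(T-u)^{j+1}\dd\langle M\rangle(u)$. We apply BDG and let $\theta\uparrow T$.

\section{Time reversal and the divergence}\label{sec.rev}

Fix $T>0$. By the classical theory \cite{Foe86,HP86}, the process $\overline X(s):=X(T-s)$, $0\leqslant s<T$, is in its own filtration a diffusion with drift $\nabla\log p(T-s,\cdot)-b$. A smooth observable $f(t,X(t))$ therefore has the forward and backward drifts
\begin{equation}
\mathcal Df:=\partial_tf+\LL f,\qquad\overline{\mathcal D}f:=-\partial_tf+\tfrac12\Delta f+\langle\nabla\log p-b,\nabla f\rangle.
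\end{equation}
These are related by
\begin{equation}\label{sum}
\mathcal Df+\overline{\mathcal D}f=-\delta_t\nabla f,\qquad\text{where}\qquad\delta_tg:=-\dv g-\langle\nabla\log p(t,\cdot),g\rangle.
\end{equation}
The \emph{divergence} $\delta_t$ is the adjoint of the gradient:
\begin{equation}\label{adj}
\int\phi\;\delta_tg\dd P(t)=\int\langle\nabla\phi,g\rangle\dd P(t),\qquad\phi\in C_c^\infty.
\end{equation}
For compactly supported $g$, integration by parts gives
\[
\int(\delta_tg)^2\dd P(t)=\int\Big(\tr\big((\nabla g)^2\big)-\langle\nabla^2\log p(t,\cdot)\,g,g\rangle\Big)\dd P(t).
\]
A pointwise lower bound on $\nabla^2\log p$ would thus control the divergence in $L^2$. No such bound follows from a Lipschitz condition.

\begin{remark}[\textsc{Absence of pointwise bounds}]\label{rem.nohess}
Identify $x\in\R^2$ with $z\in\mathbb C$, and write $\nabla^\perp=(-\partial_2,\partial_1)$. Take a real $\chi\in C_c^\infty$ equal to one near the origin, take $\varepsilon,\eta\in(0,1)$, and put
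\[
u+\mathrm iv:=\eta\,\chi(z)\,z^2\log(|z|^2+\varepsilon),\qquad V:=|x|^2+2u,\qquad b:=-x-(\nabla u+\nabla^\perp v)+v\,\nabla^\perp V.
\]
With $q\propto\mathrm e^{-V}$, the field $bq-\frac12\nabla q=-\nabla^\perp(qv)$ is divergence-free, so $q$ is the invariant density. Near the origin $\nabla u+\nabla^\perp v=2\eta z^3/(|z|^2+\varepsilon)$, and the factor $|z|^2$ in $v$ absorbs the logarithm in $\nabla^2V$. Hence $\|\nabla b+I\|_{\op}\leqslant\frac12$ for all $\varepsilon$, once $\eta$ is fixed small enough. Yet $\nabla^2V(0)$ has the eigenvalues $2\pm4\eta\log\varepsilon$, which are unbounded in both directions as $\varepsilon\downarrow0$.
\end{remark}

\section{A control problem with advance information}\label{sec.con}

By \eqref{adj}, we need to estimate $\E\langle\nabla\phi(X(T)),\xi\rangle$ for $\xi=g(X(T))$. Following Bismut \cite{Bis84}, we look for a perturbation of the noise that displaces $X(T)$ by $\xi$. The controller will be allowed to anticipate, but only linearly, and only through the remaining increment
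\[
R(u):=W(T)-W(u),\qquad0\leqslant u\leqslant T.
\]

Fix a horizon with $\beta T\leqslant1$. We call an $\R^m$-valued process $c$ \emph{admissible} if $c(u)=a(u)+A(u)R(u)$ for progressively measurable $a$ and $A$, with values in $\R^m$ and $\R^{m\times n}$, such that
\begin{equation}
N_r(c):=\Big\|\Big(\int_0^T\big(|a(u)|^2+(T-u)|A(u)|^2\big)\dd u\Big)^{1/2}\Big\|_r<\infty.
\end{equation}
The integrand equals $\E[|c(u)|^2\,|\,\FF(u)]$; in particular $\E\int_0^T|c(u)|\dd u\leqslant\sqrt T\,N_r(c)$. The \emph{cost of reaching} a random vector $\xi$ is
\begin{equation}\label{value}
\VV_r(\xi):=\inf_h\big(N_r(\dot h)+T^{-1}N_r(h)\big).
\end{equation}
The infimum runs over processes $h$ with absolutely continuous paths, such that $h(0)=0$, $h(T)=\xi$, and both $h$ and $\dot h$ are admissible.

\begin{lemma}\label{lem.ibp}
For every $\phi\in C_c^\infty$ and every $\R^n$-valued $\xi$ with $\VV_r(\xi)<\infty$, we have
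\begin{equation}
\big|\E\langle\nabla\phi(X(T)),\xi\rangle\big|\leqslant C_r\,\|\phi(X(T))\|_{r'}\,\VV_r(\xi).
\end{equation}
\end{lemma}

\begin{proof}
Take $h$ as in \eqref{value}. The process $c:=\dot h-Bh$ is admissible, say $c=a+AR$, and $N_r(c)\leqslant N_r(\dot h)+T^{-1}N_r(h)$. By \eqref{flow}, the derivative of $J(u,T)h(u)$ is $J(u,T)c(u)$. The random variable $\Phi:=\phi(X(T))$ has the bounded Malliavin derivative $D_u\Phi=J(u,T)^\top\nabla\phi(X(T))$. Therefore
\[
\langle\nabla\phi(X(T)),\xi\rangle=\int_0^T\langle D_u\Phi,c(u)\rangle\dd u.
\]
We claim that
\begin{equation}\label{weight}
\E\int_0^T\langle D_u\Phi,c(u)\rangle\dd u=\E[\Phi\,\Xi],\qquad\Xi:=\int_0^T\Big\langle a(s)+\int_0^sA(u)^\top\mathrm dW(u)\,,\,\mathrm dW(s)\Big\rangle.
\end{equation}
BDG and \eqref{bdg} with $j=0$ give $\|\Xi\|_r\leqslant C_rN_r(c)$, so the claim implies the lemma.

Both sides of \eqref{weight} are linear in $(a,A)$ and continuous for $N_r$. It is thus enough to treat $(a,A)=(a_0,A_0)\mathbf 1_{(u_0,u_1]}$ with bounded, $\FF(u_0)$-measurable $a_0,A_0$. Conditionally on $\FF(u_0)$ these coefficients are deterministic, and $\Phi$ is a functional of the later increments, with the same derivative $D_u\Phi$ for $u>u_0$. The Skorokhod integral of $\mathbf 1_{(u_0,u_1]}(u)A_0\int_u^T\mathrm dW(s)$ is the double Wiener--It\^o integral of the kernel $A_0\mathbf 1_{\{u_0<u\leqslant u_1,\,u<s\}}$; see \cite[Section 1.3]{Nua06}. Hence the Skorokhod integral of $c$ is $\Xi$, and \eqref{weight} is its duality with $D$.
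\end{proof}

The coefficients $a,A$ were never differentiated in this argument. This is why no second derivative of $b$ will appear.

We now construct a control that reaches $g(X(T))$. Here $g\colon\R^n\to\R^m$ belongs to $C_b^\infty$, that is, it is bounded along with all its derivatives. Let
\[
G(u):=S_{T-u}g(X(u)),\qquad Z(u):=\nabla S_{T-u}g(X(u))=\E\big[\nabla g(X(T))J(u,T)\,\big|\,\FF(u)\big].
\]
Then $\mathrm dG=Z\dd W$ and $G(T)=g(X(T))$. A controller who knows $R(u)$ can forecast the target by $G(u)+Z(u)R(u)$. We let $h$ move at the speed that would reach this forecast at time $T$. Explicitly, for $0\leqslant u<T$ we set
\begin{gather}
U(u):=\frac{Z(0)}T+\int_0^u\frac{\mathrm dZ(\theta)}{T-\theta},\qquad V(u):=\frac{G(0)}T+\int_0^uU(\theta)\dd W(\theta),\label{UV}\\
\gamma(u):=V(u)+U(u)R(u),\qquad h(u):=G(u)+Z(u)R(u)-(T-u)\gamma(u).\label{pursuit}
\end{gather}

\begin{proposition}\label{prop.cost}
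The process $h$ satisfies $h(0)=0$, $\dot h=\gamma$ and $h(T-)=g(X(T))$. Moreover,
\begin{equation}\label{cost}
\VV_r\big(g(X(T))\big)\leqslant C_r\big(\|\nabla g\|_{L^r(P(T))}+T^{-1/2}\|g\|_{L^r(P(T))}\big).
\end{equation}
\end{proposition}

\begin{proof}
Norms of $g$ and $\nabla g$ refer to $P(T)$. Since $|Z(u)|\leqslant\mathrm e\,\E[|\nabla g(X(T))|\,|\,\FF(u)]$, Doob's inequality gives
\begin{equation}\label{doob}
\big\|\sup|G|\big\|_r\leqslant C_r\|g\|_r,\qquad\big\|\sup|Z|\big\|_r\leqslant C_r\|\nabla g\|_r.
\end{equation}
The process $Z(u)J(0,u)$ is a martingale. By \eqref{flow}, so is $M(u):=Z(u)-Z(0)+\int_0^uZB\dd\theta$. As $\sup|M|\leqslant3\sup|Z|$, BDG yields $\|\langle M\rangle(T)^{1/2}\|_r\leqslant C_r\|\nabla g\|_r$.

Insert $\mathrm dZ=\mathrm dM-ZB\dd\theta$ in \eqref{UV}. To the martingale $\int_0^\cdot(T-\theta)^{-1}\mathrm dM$ we apply \eqref{bdg} with $j=1$; the weight $(T-\theta)^2$ cancels the singularity exactly. For the other two terms we use Minkowski's inequality, noting that for each $\theta$ the function $u\mapsto\mathbf 1_{\{u\geqslant\theta\}}/(T-\theta)$ has norm $2^{-1/2}$ in $L^2((T-u)\mathrm du)$. We obtain
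\[
\Big\|\Big(\int_0^T(T-u)|U(u)|^2\dd u\Big)^{1/2}\Big\|_r\leqslant C_r\big\|\langle M\rangle(T)^{1/2}\big\|_r+(1+\beta T)\big\|\sup|Z|\big\|_r\leqslant C_r\|\nabla g\|_r.
\]
Now \eqref{bdg} with $j=0$ gives $\|(\int_0^T|V|^2\dd u)^{1/2}\|_r\leqslant T^{-1/2}\|g\|_r+C_r\|\nabla g\|_r$. Thus $N_r(\gamma)$ is bounded by the right-hand side of \eqref{cost}. The same is true of $T^{-1}N_r(h)$, by \eqref{pursuit} and \eqref{doob}.

It remains to identify the path. We have $h=y+YR$, with $y:=G-(T-u)V$ and $Y:=Z-(T-u)U$. Both vanish at time zero, and
\[
\mathrm dY=U\dd u,\qquad\mathrm dy=V\dd u+Y\dd W,\qquad\mathrm d(y-YW)=(V-UW)\dd u.
\]
Hence $h(u)=y(u)-Y(u)W(u)+Y(u)W(T)=\int_0^u\gamma(\theta)\dd\theta$. The paths of $\gamma$ are almost surely integrable on $[0,T)$. So $h(T-)$ exists, and $\liminf_{u\uparrow T}(T-u)|\gamma(u)|=0$. By \eqref{pursuit}, the limit is $G(T)$.
\end{proof}

We arrive at the first main result.

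\begin{theorem}\label{thm.div}
Let $b$ be a regular drift with $\|\nabla b\|_{\op}\leqslant\beta$, and let $1<r<\infty$. For every initial distribution, every $t>0$ and every vector field $g\in C_b^\infty$, we have
\begin{equation}\label{div}
\|\delta_tg\|_{L^r(P(t))}\leqslant C_r\Big(\|\nabla g\|_{L^r(P(t))}+\sqrt{t^{-1}+\beta}\;\|g\|_{L^r(P(t))}\Big),
\end{equation}
where $C_r$ depends only on $r$.
\end{theorem}

\begin{proof}
Put $T=\min(t,1/\beta)$, and start the diffusion from the distribution $P(t-T)$. Combine Lemma~\ref{lem.ibp} with Proposition~\ref{prop.cost} and \eqref{adj}, and take the supremum over $\phi\in C_c^\infty$ in the unit ball of $L^{r'}(P(t))$.
\end{proof}

F\"ollmer \cite{Foe86} studied the time reversal of diffusions whose drift has finite energy. The following estimate concerns the energy of a single observable, and does not involve the dimension.

\begin{corollary}\label{cor.energy}
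Let $b$ be as in Theorem~\ref{thm.div}, let $T>0$ be arbitrary, and put $\rho(t):=t\,\mathrm e^{3\beta t}$. For every $f\in C_c^\infty([0,T]\times\R^n)$, with the integrands evaluated at $(t,X(t))$,
\begin{equation}
\E\int_0^T\rho\,\big(|\overline{\mathcal D}f|^2+|\nabla^2f|^2\big)\dd t\leqslant C\Big(\rho(T)\,\E|\nabla f(T,X(T))|^2+\E\int_0^T\rho\,|\mathcal Df|^2\dd t\Big).
\end{equation}
\end{corollary}

\begin{proof}
Let $e(t):=\E|\nabla f|^2$ and $\Theta(t):=\E|\nabla^2f|^2+(t^{-1}+\beta)e(t)$. We have $\nabla\mathcal Df=\mathcal D\nabla f+(\nabla b)^\top\nabla f$. It\^o's formula and \eqref{adj} therefore give
\[
\dot e\geqslant\E|\nabla^2f|^2+2\,\E[\mathcal Df\;\delta_t\nabla f]-2\beta e.
\]
By Theorem~\ref{thm.div}, $\E|\delta_t\nabla f|^2\leqslant C\Theta$. Since $\dot\rho=(t^{-1}+3\beta)\rho$, it follows that $\frac{\mathrm d}{\mathrm dt}(\rho e)\geqslant\rho\,(\frac12\Theta-C\,\E|\mathcal Df|^2)$. Integrate this inequality and use \eqref{sum}.
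\end{proof}

\subsection{Discussion: the role of advance information}

An adapted controller would have to pursue $G$ itself. The energy of that strategy contains the term $\int_0^T(T-u)^{-1}\E|Z(u)|^2\dd u$, which is infinite unless $g$ is constant. This obstruction is well known in tracking problems \cite{BSV17}. The improved forecast in \eqref{pursuit} removes it. Controls that depend on $W(T)$ were studied, for a different purpose, in \cite{PK96}.

Our class of controls is also stable under operations that need not preserve Malliavin differentiability. This will be used in Section~\ref{sec.mey}.

\begin{lemma}\label{lem.stab}
\textup{(a)} Let $\Gamma$ be an adapted matrix process with absolutely continuous paths, and suppose that $\|\Gamma\|_{\op}\leqslant K$ and $T\|\dot\Gamma\|_{\op}\leqslant K$. Then $\VV_r(\Gamma(T)\xi)\leqslant2K\,\VV_r(\xi)$.

\textup{(b)} Let $\mathcal K\colon L^2(P(0);\R^m)\to L^2(P(0);\R^n)$ be a bounded operator, acting on the starting point with the Brownian path held fixed. Then $\VV_2(\mathcal K\xi)\leqslant\|\mathcal K\|\,\VV_2(\xi)$.
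\end{lemma}

\begin{proof}
For (a), replace $h$ by $\Gamma h$. For (b), replace $h$ by $\mathcal Kh$. The operator $\mathcal K$ preserves adaptedness, and commutes with time integration and with multiplication by the components of $R(u)$. Finally, $N_2(c)^2=\int_0^T\E|c(u)|^2\dd u$.
\end{proof}

\section{The stationary current}\label{sec.cur}

From now on, the diffusion has an invariant probability measure $\Q$ with density $q$, and $P(0)=\Q$. Norms of functions refer to $\Q$, and $\delta$ is its divergence. Letting $t\to\infty$ in \eqref{div}, we get
\begin{equation}\label{divQ}
\|\delta g\|_r\leqslant C_r\big(\|\nabla g\|_r+\sqrt\beta\,\|g\|_r\big),\qquad g\in C_b^\infty.
\end{equation}
Constant fields show that $\nabla\log q\in L^r(\Q)$, so \eqref{adj} extends to $\phi\in\mathscr S$. We keep the notation $\LL$ for the generator of $(S_t)$ on $L^r(\Q)$. The class $\mathscr S$ is dense and invariant under the semigroup, hence a core; and $\int\LL f\dd\Q=0$ for $f\in\mathscr S$.

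The failure of reversibility is measured by the \emph{current}
\begin{equation}\label{current}
\mathcal J(g):=\int\big(\langle b,g\rangle+\tfrac12\dv g\big)\dd\Q=\int\big\langle b-\tfrac12\nabla\log q,\,g\big\rangle\dd\Q,\qquad g\in\mathscr S.
\end{equation}
Indeed, with $\mathcal C(\phi,f):=-\mathcal J(\phi\nabla f)$ we have
\begin{equation}\label{form}
-\int\phi\,\LL f\dd\Q=\tfrac12\int\langle\nabla\phi,\nabla f\rangle\dd\Q+\mathcal C(\phi,f),\qquad\phi,f\in\mathscr S.
\end{equation}
Let $\Omega:=\frac12(\nabla b-(\nabla b)^\top)$ be the antisymmetric part of the Jacobian. It vanishes precisely for Langevin--Smoluchowski diffusions. Transporting it along the flow gives the antisymmetric matrix process
\begin{equation}\label{H}
H(t):=\int_0^tJ(u,t)\,\Omega(X(u))\,J(u,t)^\top\dd u,\qquad\dot H=BH+HB^\top+\Omega(X).
\end{equation}

\begin{proposition}\label{prop.cur}
For all $T>0$ and $\phi,f\in\mathscr S$, we have
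\begin{equation}\label{shift}
\mathcal C(\phi,f)=\E\big\langle\nabla\phi(X(T)),H(T)\nabla f(X(T))\big\rangle-\mathcal J\big(\vec S_T(\phi\nabla f)\big).
\end{equation}
\end{proposition}

\begin{proof}
For a vector field $g\in\mathscr S$, direct differentiation gives
\begin{align*}
\dv\vec\LL g&=\LL\dv g+\tr(\nabla g\,\nabla b)+\tr(\nabla g\,(\nabla b)^\top)+\langle\Delta b,g\rangle,\\
\langle b,\vec\LL g\rangle&=\LL\langle b,g\rangle-\tr(\nabla g\,(\nabla b)^\top)-\tfrac12\langle\Delta b,g\rangle.
\end{align*}
Integrating against $\Q$, we find $\mathcal J(\vec\LL g)=\int\tr(\nabla g\,\Omega)\dd\Q$.

We apply this to $\vec S_tg$. By \eqref{semi}, the matrix $\nabla\vec S_tg$ is the sum of $\E_{\mathbb W}[J(0,t)^\top\nabla g(X(t))J(0,t)]$ and of $\sum_j\E_{\mathbb W}[g_j(X(t))\nabla_x^2X_j(t)]$. The second matrix is symmetric, so its product with $\Omega$ has trace zero. Consequently
\[
\frac{\mathrm d}{\mathrm dt}\mathcal J(\vec S_tg)=\E\tr\big(\nabla g(X(t))\,J(0,t)\,\Omega(X(0))\,J(0,t)^\top\big).
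\]
By stationarity, we may replace the times $(0,t)$ on the right by $(T-t,T)$. Integration over $t\in[0,T]$ yields
\[
\mathcal J(\vec S_Tg)-\mathcal J(g)=\E\tr\big(\nabla g(X(T))H(T)\big).
\]
For $g=\phi\nabla f$ we have $\nabla g=\nabla f\,(\nabla\phi)^\top+\phi\nabla^2f$. The symmetric term drops out again, and \eqref{shift} follows.
\end{proof}

A \emph{stream matrix} is a bounded measurable field $\mathsf H$ of antisymmetric matrices such that
\begin{equation}\label{stream}
\mathcal C(\phi,f)=\int\langle\nabla\phi,\mathsf H\nabla f\rangle\dd\Q,\qquad\phi,f\in\mathscr S.
\end{equation}
Its existence is a familiar hypothesis in homogenization \cite{KLO12}. Proposition~\ref{prop.cur} produces one whenever the flow contracts. We say that $b$ is \emph{strictly dissipative}, with constants $\lambda>0$ and $\omega\geqslant0$, if
\begin{equation}\label{diss}
\langle\nabla b(x)z,z\rangle\leqslant-\lambda|z|^2\qquad\text{and}\qquad\|\Omega(x)\|_{\op}\leqslant\omega,\qquad x,z\in\R^n.
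\end{equation}
Then $\Q$ exists, is unique, and has moments of all orders. An example is $b_i(x)=-x_i+\sum_jm_{ij}\tanh x_j$, where the matrix $(m_{ij})$ has operator norm less than one and need not be symmetric.

\begin{theorem}\label{thm.sec}
If the regular drift $b$ satisfies \eqref{diss}, there is a stream matrix with $\|\mathsf H\|_{\op}\leqslant\omega/(2\lambda)$. The numerical range and the spectrum of $-\LL$ in complex $L^2(\Q)$ lie in the sector
\begin{equation}\label{sector}
\big\{z\in\mathbb C\colon\ \mathrm{Re}\,z\geqslant0,\ \ \lambda\,|\mathrm{Im}\,z|\leqslant\omega\,\mathrm{Re}\,z\big\},
\end{equation}
and $(S_t)$ extends to a holomorphic semigroup of contractions on $|\arg t|<\frac\pi2-\arctan(\omega/\lambda)$.
\end{theorem}

\begin{proof}
Now $\|J(s,t)\|_{\op}\leqslant\mathrm e^{-\lambda(t-s)}$. Thus $\|H(T)\|_{\op}\leqslant\omega/(2\lambda)$ and $\sup|\vec S_Tg|\leqslant\mathrm e^{-\lambda T}\sup|g|$. Since $b-\frac12\nabla\log q$ is $\Q$-integrable, the last term in \eqref{shift} tends to zero as $T\to\infty$. Any weak$^*$ limit point $\mathsf H$ of the fields $x\mapsto\E[H(T)\,|\,X(T)=x]$ is therefore a stream matrix with the stated bound.

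For complex $f\in\mathscr S$, \eqref{form} and \eqref{stream} show that $-\int\bar f\LL f\dd\Q$ has real part $\frac12\|\nabla f\|_2^2$, and imaginary part at most $\frac\omega{2\lambda}\|\nabla f\|_2^2$ in modulus. As $\mathscr S$ is a core, the numerical range lies in \eqref{sector}. The operator $-\LL$ is maximal accretive, so the remaining assertions are standard consequences; see \cite[Chapters V and IX]{Kat76}.
\end{proof}

The Lipschitz constant does not appear in this theorem. Hence the result passes to equations with an unbounded linear part, such as reaction--diffusion systems on an interval driven by space-time white noise.

\begin{corollary}\label{cor.spde}
Let $(e_i)$ be an orthonormal basis of a Hilbert space $\mathcal H$, and let $\mathsf Ae_i=-\alpha_ie_i$, with $\alpha_i\geqslant\alpha>0$ and $\sum_i1/\alpha_i<\infty$. Let $\mathsf F\colon\mathcal H\to\mathcal H$ be Lipschitz with constant $\omega\in(0,\alpha)$, and let $W$ be cylindrical Brownian motion. Then the transition semigroup of $\mathrm dX=(\mathsf AX+\mathsf F(X))\dd t+\mathrm dW$ extends, on $L^2$ of its invariant probability measure, to a holomorphic semigroup of contractions on $|\arg t|<\arctan((\alpha-\omega)/\omega)$.
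\end{corollary}

\begin{proof}
Let $O(t):=\int_{-\infty}^t\mathrm e^{(t-s)\mathsf A}\dd W(s)$. The stationary solution is the fixed point of
\[
X(t)=O(t)+\int_{-\infty}^t\mathrm e^{(t-s)\mathsf A}\,\mathsf F(X(s))\dd s,
\]
a contraction of ratio $\omega/\alpha$ for the norm $\sup_t\|X(t)\|_2$. Let $\pi_n$ project onto the span of $e_1,\dots,e_n$. On that span, mollify $\pi_n\mathsf F$ with uniform error at most $1/n$, and add $\mathsf A$. The resulting drift is regular and satisfies \eqref{diss} with $\lambda=\alpha-\omega$. Its stationary solution $X_n$, driven by $\pi_nW$, obeys
\[
(1-\omega/\alpha)\sup_t\|X_n(t)-X(t)\|_2\leqslant\|(I-\pi_n)O(0)\|_2+\alpha^{-1}\big(\|(I-\pi_n)\mathsf F(X(0))\|_2+1/n\big)\longrightarrow0.
\]
Take bounded continuous $\phi,f$. By Theorem~\ref{thm.sec}, $t\mapsto\E[\phi(X_n(0))f(X_n(t))]$ extends holomorphically to the stated sector, where it is bounded by $\|\phi(X_n(0))\|_2\|f(X_n(0))\|_2$. Vitali's theorem gives the same property for $X$. The extension is bilinear in $(\phi,f)$ by uniqueness, and so defines a holomorphic family of contractions on $L^2$. The semigroup law persists by analytic continuation.
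\end{proof}

\section{The equivalence of norms}\label{sec.mey}

For $k=1,2$, let $W^{k,r}(\Q)$ consist of those $f\in W^{k,r}_{\mathrm{loc}}(\R^n)$ for which
\begin{equation}\label{norms}
\|f\|_{k,r}:=\sum_{j=0}^k\beta^{(k-j)/2}\,\|\nabla^jf\|_r<\infty.
\end{equation}
Since $q$ is continuous and positive, these spaces are complete, and $C_c^\infty$ is dense in them by truncation and mollification. We denote by $\mathscr D_{k,r}$ the domain of $(\beta-\LL)^{k/2}$ in $L^r(\Q)$. The generator $\overline\LL$ of the time-reversed semigroup on $L^r(\Q)$ is the adjoint of $\LL$ on $L^{r'}(\Q)$. The (weak) \emph{sector condition} \cite{MR92} with constant $K$ reads
\begin{equation}\label{weak}
|\mathcal C(\phi,f)|\leqslant K\,\|\phi\|_{1,2}\,\|f\|_{1,2},\qquad\phi,f\in C_c^\infty.
\end{equation}

\begin{theorem}\label{thm.mey}
Let $b$ be a regular drift with $\|\nabla b\|_{\op}\leqslant\beta$ and with invariant probability measure $\Q$. Let $1<r<\infty$ and $k\in\{1,2\}$.
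\begin{enumerate}
\item[\textup{(i)}] We have $\mathscr D_{k,r}\subseteq W^{k,r}(\Q)$, and $\mathscr D_{2,r}$ is contained in the domain of $\overline\LL$. On the respective domains,
\begin{equation}\label{lower}
\|f\|_{k,r}\leqslant C_r\|(\beta-\LL)^{k/2}f\|_r,\qquad\|(\beta-\overline\LL)f\|_r\leqslant C_r\|(\beta-\LL)f\|_r.
\end{equation}
\item[\textup{(ii)}] If there is a stream matrix with $\|\mathsf H\|_{\op}\leqslant K$, then $\mathscr D_{k,r}=W^{k,r}(\Q)$ and
\begin{equation}\label{upper}
\|(\beta-\LL)^{k/2}f\|_r\leqslant C_r(1+K)\,\|f\|_{k,r}.
\end{equation}
In particular, this holds under \eqref{diss}, with $K=\omega/(2\lambda)$.
\item[\textup{(iii)}] The equality $\mathscr D_{2,2}=W^{2,2}(\Q)$, the equality $\mathscr D_{1,2}=W^{1,2}(\Q)$, and the validity of \eqref{weak} for some $K$, are equivalent. If \eqref{weak} holds, then so does \eqref{upper} for $r=2$, with the same $K$.
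\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Lambda:=(\kappa-\LL)^{1/2}$, where $\kappa=\kappa_r\beta$ and $\kappa_r\geqslant2$ depends only on $r$. In Appendix~\ref{app} we show that $\kappa_r$ can be chosen so that
\begin{equation}\label{riesz}
\|\Lambda^{-1}h\|_{1,r}\leqslant C_r\|h\|_r,\qquad\|\Lambda^{-1}f\|_{2,r}\leqslant C_r\|f\|_{1,r}
\end{equation}
hold for all $h\in L^r(\Q)$ and $f\in W^{1,r}(\Q)$. The difference $\Lambda^k-(\beta-\LL)^{k/2}$ is bounded, with norm at most $\kappa^{k/2}$. For $k=1$ this follows from $\Lambda=(4\pi)^{-1/2}\int_0^\infty t^{-3/2}(I-\mathrm e^{-\kappa t}S_t)\dd t$. Both operators have inverses of norm at most $\beta^{-k/2}$. We may therefore exchange one for the other, at the price of a factor $C_r$.

\smallskip
(i) The inclusion in $W^{k,r}(\Q)$ and the first inequality follow from \eqref{riesz}. For $f,\phi\in\mathscr S$, the identity $\int\LL(f\phi)\dd\Q=0$ gives
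\[
\int f\LL\phi\dd\Q=-\int\phi\,(\LL f+\delta\nabla f)\dd\Q.
\]
Since $\mathscr S$ is a core in $L^{r'}(\Q)$, this means $\overline\LL f=-\LL f-\delta\nabla f$. The second inequality now follows on $\mathscr S$ from the first and from \eqref{divQ}. It extends to $\mathscr D_{2,r}$ because $\overline\LL$ is closed.

\smallskip
(ii) Let $\phi,f\in C_c^\infty$ and $T=1/\beta$, and abbreviate $J(u):=J(0,u)$. For a fixed Brownian path, $\Phi:=\phi(X(T,\cdot))$ and $F:=f(X(T,\cdot))$ belong to $C_c^\infty$, and $\nabla F=J(T)^\top\nabla f(X(T))$. Thus $\vec S_T(\phi\nabla f)=\E_{\mathbb W}[\Phi\nabla F]$. By Fubini's theorem, \eqref{shift} becomes
\begin{equation}\label{shift2}
\mathcal C(\phi,f)=\E\big\langle\nabla\phi(X(T)),H(T)\nabla f(X(T))\big\rangle+\E_{\mathbb W}\big[\mathcal C(\Phi,F)\big].
\end{equation}
Using \eqref{stream} in the last term, we obtain
\[
\mathcal C(\phi,f)=\E\big\langle\nabla\phi(X(T)),\Gamma(T)\nabla f(X(T))\big\rangle,\qquad\Gamma(u):=H(u)+J(u)\,\mathsf H(X(0))\,J(u)^\top.
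\]
The merely measurable field $\mathsf H$ has been replaced by an adapted process with Lipschitz paths. By \eqref{flow} and \eqref{H}, both $\|\Gamma\|_{\op}$ and $T\|\dot\Gamma\|_{\op}$ are at most $C(1+K)$. Lemma~\ref{lem.ibp}, Lemma~\ref{lem.stab}(a) and Proposition~\ref{prop.cost} give
\begin{equation}\label{Cbound}
|\mathcal C(\phi,f)|\leqslant C_r(1+K)\,\|\phi\|_{r'}\,\|f\|_{2,r}.
\end{equation}
Together with \eqref{form} and \eqref{divQ}, this proves \eqref{upper} for $k=2$ and $f\in C_c^\infty$. By density and closedness, $W^{2,r}(\Q)\subseteq\mathscr D_{2,r}$, with the same bound.

If now $f\in W^{1,r}(\Q)$, then $v:=\Lambda^{-1}f$ belongs to $W^{2,r}(\Q)=\mathscr D_{2,r}$ by \eqref{riesz}. Hence $f=\Lambda v\in\mathscr D_{1,r}$, and
\begin{equation}\label{twoone}
\|\Lambda f\|_r=\|\Lambda^2v\|_r\leqslant C_r(1+K)\|v\|_{2,r}\leqslant C_r(1+K)\|f\|_{1,r}.
\end{equation}
The last assertion of (ii) follows from Theorem~\ref{thm.sec}.

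\smallskip
(iii) Assume \eqref{weak}, and write $\iota f:=(\sqrt\beta f,\nabla f)$. By orthogonal projection onto the closure of $\iota(C_c^\infty)$, there is an operator $\mathcal K$ on $L^2(\Q;\R^{1+n})$, of norm at most $2K$, with $\mathcal C(\phi,f)=\int\langle\iota\phi,\mathcal K\iota f\rangle\dd\Q$. Let $\mathcal K_0$ and $\mathcal K_1$ be its components with values in $\R$ and in $\R^n$. The last term of \eqref{shift2} equals
\[
\sqrt\beta\;\E\big[\Phi\,\mathcal K_0\iota F\big]+\E\big\langle\nabla\phi(X(T)),J(T)\,\mathcal K_1\iota F\big\rangle,\qquad\iota F=\operatorname{diag}\big(1,J(T)^\top\big)\,(\iota f)(X(T)).
\]
The first summand is at most $CK\|\phi\|_2\|f\|_{2,2}$ in modulus, by the Cauchy--Schwarz inequality. So is the second, by Lemma~\ref{lem.ibp}, both parts of Lemma~\ref{lem.stab}, and Proposition~\ref{prop.cost} with $g=\iota f$. The term of \eqref{shift2} containing $H(T)$ is treated as before. We recover \eqref{Cbound} for $r=2$, and with it the conclusions of (ii) for this exponent.

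Next, $\mathscr D_{2,2}=W^{2,2}(\Q)$ implies $\mathscr D_{1,2}=W^{1,2}(\Q)$, by the argument leading to \eqref{twoone}.

Finally, suppose that $\mathscr D_{1,2}=W^{1,2}(\Q)$. The closed graph theorem gives $\|(\beta-\LL)^{1/2}f\|_2\leqslant K_1\|f\|_{1,2}$ for some $K_1$. We use the Heinz--Kato inequality \cite{Kat61}: if $A_1,A_2$ are maximal accretive operators on a Hilbert space, with $D(A_1)\subseteq D(A_2)$ and $\|A_2f\|\leqslant c\|A_1f\|$, then their square roots satisfy the same relations with constant $C\sqrt c$. In view of \eqref{lower}, it yields $\|(\beta-\overline\LL)^{1/2}\phi\|_2\leqslant CK_1\|\phi\|_{1,2}$. Consequently
\[
\Big|\int\phi\,(\beta-\LL)f\dd\Q\Big|=\Big|\int(\beta-\overline\LL)^{1/2}\phi\;(\beta-\LL)^{1/2}f\dd\Q\Big|\leqslant CK_1^2\,\|\phi\|_{1,2}\|f\|_{1,2},
\]
and \eqref{weak} follows from \eqref{form}.
\end{proof}

Part (iii) is Kato's square root property for these operators. For linear drifts, the relation between analyticity and the identification of domains is studied in \cite{MN09}.

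\subsection{Discussion: sharpness}

In the plane, write $x^\perp=(-x_2,x_1)$ and take $b(x)=-\lambda x+\omega x^\perp$, with $\beta=\sqrt{\lambda^2+\omega^2}$. The functions $f_j=(x_1+\mathrm ix_2)^j$ satisfy
\[
\LL f_j=j(-\lambda+\mathrm i\omega)f_j,\qquad\|\nabla f_j\|_2^2=2j\lambda\|f_j\|_2^2,\qquad\|\nabla^2f_j\|_2^2=4j(j-1)\lambda^2\|f_j\|_2^2.
\]
Thus the sector \eqref{sector} cannot be narrowed. Moreover $\|(\beta-\LL)f_j\|_2/\|f_j\|_{2,2}\to\beta/(2\lambda)$, so the factor $1+K$ in \eqref{upper} has the right order for $k=r=2$.

The upper bound \eqref{upper} does need a hypothesis, and a Poincar\'e inequality is not enough. Take $b=-\nabla\Psi+x^\perp$ with $\Psi=\sqrt{1+|x|^2}$, so that $q\propto\mathrm e^{-2\Psi}$. For a fixed bump function translated by $(\ell,0)$, the ratio $\|\LL f\|_r/\|f\|_{2,r}$ grows linearly in $\ell$, because $\log q$ is Lipschitz. We do not know whether a logarithmic Sobolev inequality for $\Q$ can replace \eqref{diss} with constants independent of the dimension.

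\subsection{Drifts that are only Lipschitz}\label{sub.lip}

Let $b$ be merely $\beta$-Lipschitz. Mollification gives regular $\beta$-Lipschitz drifts $b_j$ with $\sup|b_j-b|\leqslant1/j$. With the same starting point and noise, the solutions for $b_j$ and $b$ differ by at most $t\mathrm e^{\beta t}/j$. For $\phi\in C_c^\infty$ and $g\in C_b^\infty$, we may therefore pass to the limit in
\[
\Big|\int\langle\nabla\phi,g\rangle\dd P(t)\Big|\leqslant C_r\|\phi\|_{L^{r'}(P(t))}\Big(\|\nabla g\|_{L^r(P(t))}+\sqrt{t^{-1}+\beta}\;\|g\|_{L^r(P(t))}\Big).
\]
So Theorem~\ref{thm.div} holds for every Lipschitz drift, with $\delta_t$ defined by \eqref{adj}.

If $b$ satisfies \eqref{diss} almost everywhere, then each $b_j$ satisfies it everywhere. The solutions then differ by at most $1/(\lambda j)$, and the invariant measures converge weakly. For $f\in C_c^\infty$ we have $\LL_jf\to\LL f$ uniformly. The square roots converge uniformly as well, by the formula
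\[
(\beta-\LL)^{1/2}f=\pi^{-1/2}\int_0^\infty t^{-1/2}\mathrm e^{-\beta t}S_t(\beta-\LL)f\dd t.
\]
Hence, for strictly dissipative Lipschitz drifts and $f\in C_c^\infty$, the number $-\int\bar f\LL f\dd\Q$ lies in \eqref{sector}, and both the first inequality of \eqref{lower} and \eqref{upper} hold, with $K=\omega/(2\lambda)$.

\appendix
\section{Riesz transforms without reversibility}\label{app}

We prove \eqref{riesz} by the Littlewood--Paley method of Stein \cite{Ste70}, Meyer \cite{Mey84} and Bakry \cite{Bak87}. The combination of pointwise gradient bounds with holomorphic functional calculus follows Maas and van Neerven \cite{MN09}.

Let $\kappa\geqslant2\beta$ and $m_y(t):=y(4\pi t^3)^{-1/2}\mathrm e^{-y^2/4t}$. We shall use the operators
\[
\Pi_y:=\mathrm e^{-y\Lambda}=\int_0^\infty m_y(t)\mathrm e^{-\kappa t}S_t\dd t,\qquad\Pi_y^0:=\int_0^\infty m_y(t)S_t\dd t,\qquad\Lambda^{-1}=\int_0^\infty\frac{\mathrm e^{-\kappa t}}{\sqrt{\pi t}}\,S_t\dd t,
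\]
which act on vector fields componentwise. For a family $(h_y)_{y>0}$ we write $\sq{h_y}:=\|(\int_0^\infty|h_y|^2\dd y/y)^{1/2}\|_r$. Two known facts are needed.

The first is the Littlewood--Paley inequality
\begin{equation}\label{LP}
C_r^{-1}\|h\|_r\leqslant\sq{y^j\partial_y^j\Pi_yh}\leqslant C_r\|h\|_r,\qquad j=1,2.
\end{equation}
It holds whenever $-\Lambda^2$ is invertible and generates a strongly continuous semigroup of positive contractions on $L^r$. Indeed, $\Lambda^2$ then has a bounded $H^\infty$-calculus on each sector of half-angle greater than $\pi/2$, with a bound depending only on $r$ and the angle; see \cite{CDMY96} and \cite[Chapter 10]{HNVW17}. The inequality extends to vector-valued $h$ by \emph{randomization}: apply it to $\sum_i\zeta_ih_i$ with independent standard Gaussians $\zeta_i$, average the $r$-th powers, and use the equivalence of Gaussian moments in Hilbert space.

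The second fact is that $(h_y)\mapsto(\Pi^0_yh_y)$ is bounded on $L^a(\Q;L^c(\mathrm dy/y))$ for $1<a,c<\infty$, with a bound depending only on $a$ and $c$. This is Stein's argument \cite{Ste70}. The function $\sup_y\Pi_y^0|h|$ is at most a universal multiple of the ergodic maximal function of $|h|$, which is bounded on $L^a$ by the Hopf--Dunford--Schwartz theorem. This settles $c=\infty$. The same bound for the adjoint semigroup settles $c=1$, and interpolation gives the rest.

\begin{proof}[Proof of \eqref{riesz}]
For $h\in C_b^1$ we have $\nabla S_th=\vec S_t\nabla h$. Thus \eqref{flow} gives
\begin{equation}\label{comm}
|\nabla S_th|\leqslant\mathrm e^{\beta t}S_t|\nabla h|,\qquad|\nabla S_th-S_t\nabla h|\leqslant\beta t\,\mathrm e^{\beta t}S_t|\nabla h|.
\end{equation}
In particular, $\Lambda^{-1}$, $\Pi_y$ and the $y$-derivatives of $\Pi_y$ preserve $C_b^1$.

Let $\sigma:=\frac12(1+\min(r,2))$. Bismut's formula \cite{Bis84,EL94} reads
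\[
\langle\nabla S_th,e\rangle=t^{-1}\,\E_{\mathbb W}\Big[h(X(t))\int_0^t\langle J(0,u)e,\mathrm dW(u)\rangle\Big],\qquad e\in\R^n.
\]
By H\"older's inequality and BDG, $|\nabla S_th|\leqslant C_rt^{-1/2}\mathrm e^{\beta t}(S_t|h|^\sigma)^{1/\sigma}$. The integral $\int_0^\infty m_y(t)(y/\sqrt t)^{\sigma'}\dd t$ is finite and independent of $y$. Another application of H\"older's inequality therefore yields $y|\nabla\Pi_yh|\leqslant C_r(\Pi_y^0|h|^\sigma)^{1/\sigma}$. The second fact, with $a=r/\sigma$ and $c=2/\sigma$, now shows that
\begin{equation}\label{vert}
\sq{y\nabla\Pi_yh_y}\leqslant C_r\sq{h_y}
\end{equation}
for every measurable family of functions $h_y\in C_b^1$.

Take $h\in C_b^1$ and $f:=\Lambda^{-1}h$. With $z=y/2$ we have $y^2\partial_y^2\Pi_yf=-4z\,\Pi_z(z\partial_z\Pi_zh)$. So \eqref{vert} and \eqref{LP} give
\[
\sq{y^2\partial_y^2\nabla\Pi_yf}\leqslant C_r\|h\|_r.
\]
By scaling, $y^2\partial_y^2m_y(t)$ has norm $C/t$ in $L^2(\mathrm dy/y)$. Minkowski's inequality and \eqref{comm} imply
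\[
\sq{y^2\partial_y^2(\nabla\Pi_yf-\Pi_y\nabla f)}\leqslant C\beta\int_0^\infty\mathrm e^{-(\kappa-\beta)t}\dd t\;\|\nabla f\|_r=\frac{C\beta}{\kappa-\beta}\|\nabla f\|_r.
\]
Applying the left-hand inequality of \eqref{LP} to $\nabla f$, we find
\[
\|\nabla f\|_r\leqslant C_r\|h\|_r+\frac{C_r\beta}{\kappa-\beta}\|\nabla f\|_r.
\]
We fix $\kappa=\kappa_r\beta$ so large that the last coefficient is at most $\frac12$. Since $\|\Lambda^{-1}\|\leqslant\kappa^{-1/2}$, the first inequality of \eqref{riesz} follows for $h\in C_b^1$. It extends to $L^r(\Q)$ by density, and to vector-valued functions by randomization.

For the second inequality, take $f\in C_b^1$ and $v:=\Lambda^{-1}f$. By \eqref{comm}, $\|\nabla v\|_r\leqslant(\kappa-\beta)^{-1/2}\|\nabla f\|_r$ and $\|\nabla\Pi_zf\|_r\leqslant\|\nabla f\|_r$. We write
\[
\nabla v-\Pi_y\nabla v=\int_0^y\nabla\Pi_zf\dd z+\big(\nabla\Pi_yv-\Pi_y\nabla v\big).
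\]
Using \eqref{comm} and $m_y(t)\leqslant y(4\pi t^3)^{-1/2}$, we obtain
\[
\|\nabla v-\Pi_y\nabla v\|_r\leqslant y\|\nabla f\|_r+\frac{y\beta}{2\sqrt{\kappa-\beta}}\|\nabla v\|_r\leqslant\tfrac32\,y\,\|\nabla f\|_r.
\]
As $L^r(\Q;\R^n)$ is reflexive, $\nabla v$ lies in the domain of $\Lambda$, and $\|\Lambda\nabla v\|_r\leqslant\frac32\|\nabla f\|_r$. The vector-valued form of the first inequality gives $\|\nabla v\|_{1,r}\leqslant C_r\|\nabla f\|_r$. Together with $\|v\|_r\leqslant\kappa^{-1/2}\|f\|_r$, this proves the second inequality for $f\in C_b^1$, and by density for all $f\in W^{1,r}(\Q)$.
\end{proof}

\end{document}
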